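\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\SX}{\mathcal{X}}
\newcommand{\SC}{\mathcal{C}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\Int}{\operatorname{int}}
\newcommand{\bd}{\operatorname{bd}}
\newcommand{\Vc}{V_{\mathrm c}}

\title{A Short Proof of Safety for\\ Composite Adaptive Control Barrier Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamaldar's composite adaptive control barrier function (CaCBF) algorithm applies to control-affine systems that depend linearly on an unknown constant parameter in a known ball. Its main theorem states that a trajectory starting in the interior of the safe set stays in the safe set, with no excitation requirement. The original proof uses a control Lyapunov function and a sensitivity theorem for parametric quadratic programs. We prove the theorem from one differential inequality that needs neither. The same argument covers bounded errors in the measured state derivative, and it applies to every input satisfying the estimated barrier constraint, for as long as the trajectory exists. We also recover the accompanying ultimate boundedness theorem under one additional hypothesis: the exceptional compact set in its assumptions must avoid the safety boundary. An explicit three-state example shows that the boundedness theorem is false without this hypothesis.
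\end{abstract}

\section{Introduction}
\label{sec:intro}

A control barrier function (CBF) encodes a state constraint $h(x)\ge0$ as a lower bound on $\dot h$, which a quadratic program (QP) can impose on the input \cite{ames}. If the dynamics contain an unknown parameter, the controller can constrain only an estimate of $\dot h$. A safety proof must then account for the accumulated difference between the estimate and the true value.

Adaptive CBFs do this by subtracting a quadratic parameter-error term from $h$. Taylor and Ames \cite{taylor} introduced the construction, Lopez et al.\ \cite{lopez1} relaxed its constraint, and Lopez and Slotine \cite{lopez2} treated unmatched uncertainty and included a prediction error in the update. These results require the initial safety margin to be large relative to the parameter error weighted by the inverse adaptation gain. Mirtaba and Cohen \cite{mirtaba} use high-order tuners to ease this requirement.

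A second approach adds the parameter-error term to a function that diverges at the constraint boundary. Examples are the barrier Lyapunov functions of Tee et al.\ \cite{tee} and the model reference design of Arabi et al.\ \cite{arabi}. Kamaldar \cite{kamaldar} applies this approach to a QP controller. The resulting composite adaptive CBF (CaCBF) algorithm is derived from an energy with three terms: a logarithmic barrier, a control Lyapunov function (CLF), and the parameter error. The main result is forward invariance of the safe set \cite[Theorem~3]{kamaldar}. It is accompanied by a version with measurement noise \cite[Theorem~5]{kamaldar} and an ultimate boundedness statement \cite[Theorem~4]{kamaldar}.

The only earlier proof of the main result known to us is the original one. There, differentiating the CLF term brings in the optimal relaxation variable of the QP. That variable is bounded by proving the optimizer locally Lipschitz, which takes a feasibility argument, a constraint qualification, and the sensitivity theorem of Morris et al.\ \cite{morris}.

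This paper removes the CLF from the energy while leaving the algorithm unchanged. One term of the update law is then no longer cancelled. That term is continuous up to the safety boundary and does not contain the input, so it cannot make the energy diverge in finite time along a trajectory that reaches the boundary. No analysis of the QP is needed.

Theorem~\ref{thm:safety} uses this observation to prove both safety theorems of \cite{kamaldar} in full, with four of their five standing assumptions removed. Theorem~\ref{thm:bounded} derives ultimate boundedness from the same inequality, provided that the exceptional compact set avoids the safety boundary. This is less than \cite[Theorem~4]{kamaldar} asserts, and Proposition~\ref{prop:example} gives a counterexample to the unrestricted assertion.

Sections~\ref{sec:problem} and~\ref{sec:cacbf} recall the problem and the algorithm. Section~\ref{sec:analysis} contains the two theorems, and Section~\ref{sec:comparison} compares the safety proof with the original. Section~\ref{sec:example} gives the counterexample, and Section~\ref{sec:conclusion} concludes.

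\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm, $I_m$ for the identity matrix, and $\succ$, $\preceq$ for the usual orders on symmetric matrices. For a scalar function $h$ and a vector or matrix field $F$, we set $L_Fh\triangleq\nabla h^\T F$. Arguments are omitted when they are clear.

\section{Problem Formulation}
\label{sec:problem}

The plant is
\begin{equation}
\dot x=f(x)+F(x)\theta_*+G(x)u,
\label{eq:plant}
\end{equation}
with state $x\in\SX\subseteq\R^n$, input $u\in\R^m$, and unknown constant $\theta_*\in\R^p$. The known maps $f$, $F$, and $G$ are of class $C^1$. The safety proof uses one assumption.

\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} $\theta_*\in\Theta\triangleq\{\theta\in\R^p\colon\|\theta\|\le\theta_{\max}\}$, where $\theta_{\max}>0$ is known.
\end{enumerate}

A $C^1$ function $h\colon\SX\to\R$ defines the safe set $\SC\triangleq\{h\ge0\}$. As in \cite{kamaldar}, we write $\Int\SC\triangleq\{h>0\}$ and $\bd\SC\triangleq\{h=0\}$. Let $\alpha$ be a locally Lipschitz, strictly increasing function with $\alpha(0)=0$, defined on an interval containing $0$ and $h(\SC)$. Let $V\colon\SX\to[0,\infty)$ be a $C^1$ function, which serves as a CLF candidate. The goal is to show that the algorithm below keeps $x$ in $\SC$.

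\section{Composite Adaptive Control Barrier Functions}
\label{sec:cacbf}

This section restates the algorithm of \cite{kamaldar}. Let $\hat\theta$ be the parameter estimate, and define
\[
\tilde\theta\triangleq\hat\theta-\theta_*,\qquad \psi\triangleq L_Fh,\qquad \phi\triangleq L_FV.
\]
The state derivative is measured with a measurable error $w$ satisfying $\|w(t)\|\le\bar w$, and the noise-free case is $\bar w=0$. The prediction error is
\begin{equation}
e\triangleq\dot x+w-(f+F\hat\theta+Gu)=w-F\tilde\theta.
\label{eq:e}
\end{equation}
For gains $\Gamma\succ0$, $\kappa>0$, and $\gamma\ge0$, the update law is
\begin{equation}
\dot{\hat\theta}=\Gamma(\nu-\mu\hat\theta),\qquad
\nu\triangleq\kappa\phi^\T-\frac{\psi^\T}{h(1+h)}+\gamma F^\T e,
\label{eq:update}
\end{equation}
where the projection of \cite[Eqs.~(22), (23)]{kamaldar} is expressed through the multiplier
\begin{equation}
\mu\triangleq
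\begin{cases}
0,&\|\hat\theta\|<\theta_{\max},\\[2pt]
\max\{0,\hat\theta^\T\Gamma\nu\}\big/\big(\hat\theta^\T\Gamma\hat\theta\big),&\|\hat\theta\|\ge\theta_{\max}.
\end{cases}
\label{eq:mu}
\end{equation}
Given $R(x)\succ0$ and $\rho,\lambda>0$, the algorithm applies $u=u_*(x,\hat\theta)$, where
\begin{align}
(u_*,\delta_*)\triangleq\operatorname*{argmin}_{u\in\R^m,\ \delta\ge0}\quad&\tfrac12u^\T Ru+\rho\delta^2\label{eq:cost}\\
\text{s.t.}\quad&L_fh+\psi\hat\theta+L_Gh\,u\ge-\alpha(h),\label{eq:cbf}\\
&L_fV+\phi\hat\theta+L_GV\,u\le-\lambda V+\delta.\label{eq:clf}
\end{align}

The update law is undefined on $\bd\SC$. To avoid presupposing safety, we impose the equations only until the boundary is first reached.

\begin{definition}
\label{def:traj}
Let $0<T\le\infty$. A \emph{trajectory} on $[0,T)$ has a continuous state $x\colon[0,T)\to\SX$ and initial values $x(0)\in\Int\SC$ and $\hat\theta(0)\in\Theta$. On the largest interval $[0,t_1)\subseteq[0,T)$ on which $h(x)>0$, the pair $(x,\hat\theta)$ is locally absolutely continuous, and \eqref{eq:plant}, \eqref{eq:update}, and any stated condition on $u$ hold almost everywhere.
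\end{definition}

As in \cite{kamaldar}, where trajectories are assumed to be defined on $[0,\infty)$, we take their existence as given. Uniqueness is not needed.

\section{Closed-Loop Analysis}
\label{sec:analysis}

On $\Int\SC\times\R^p$, define
\begin{equation}
W\triangleq\ln\Big(1+\frac1h\Big)+\frac12\tilde\theta^\T\Gamma^{-1}\tilde\theta,
\label{eq:W}
\end{equation}
and note that $W\ge0$ and $h\ge\exp(-W)$. We write $W(t)$ for its value along a trajectory.

The following result is the safety theorem. Taking $u=u_*$ and $T=\infty$ gives \cite[Theorem~5]{kamaldar}, and taking also $\bar w=0$ gives \cite[Theorem~3]{kamaldar}.

\begin{theorem}
\label{thm:safety}
Assume \ref{A1}, and consider a trajectory on $[0,T)$ whose input satisfies \eqref{eq:cbf}. Then, for all $t\in[0,T)$, $h(x(t))>0$ and $\hat\theta(t)\in\Theta$.
\end{theorem}

\begin{proof}
We work almost everywhere on the interval $[0,t_1)$ of Definition~\ref{def:traj}. Whenever $\|\hat\theta\|\ge\theta_{\max}$, \eqref{eq:update}, \eqref{eq:mu}, and \ref{A1} give
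\[
\hat\theta^\T\dot{\hat\theta}=\min\{0,\hat\theta^\T\Gamma\nu\}\le0,\qquad
\tilde\theta^\T\hat\theta\ge\|\hat\theta\|\big(\|\hat\theta\|-\theta_{\max}\big)\ge0.
\]
The first inequality keeps $\hat\theta$ in $\Theta$. By the second, $\mu\tilde\theta^\T\hat\theta\ge0$ in both cases of \eqref{eq:mu}, so $\tilde\theta^\T\Gamma^{-1}\dot{\hat\theta}\le\tilde\theta^\T\nu$. Since \eqref{eq:cbf} reads $\dot h\ge-\alpha(h)-\psi\tilde\theta$, we obtain
\begin{equation}
\dot W\le\frac{\alpha(h)+\psi\tilde\theta}{h(1+h)}+\tilde\theta^\T\nu
=\frac{\alpha(h)}{h(1+h)}+\kappa\phi\tilde\theta+\gamma(F\tilde\theta)^\T(w-F\tilde\theta).
\label{eq:key}
\end{equation}
Suppose that $t_1<T$, so that $h(x(t_1))=0$. The functions $h$, $\phi$, and $F$ are bounded on the compact set $x([0,t_1])$, and $\tilde\theta$ and $w$ are bounded. The quotient $\alpha(h)/h$ is bounded on $[0,t_1)$ because $\alpha$ is locally Lipschitz and $\alpha(0)=0$. Thus \eqref{eq:key} gives $\dot W\le c$ for a constant $c$, and
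\begin{equation}
h(x(t))\ge\exp\big(-W(0)-ct\big),\qquad 0\le t<t_1.
\label{eq:margin}
\end{equation}
Letting $t\uparrow t_1$ contradicts $h(x(t_1))=0$. Hence $t_1=T$.
\end{proof}

\begin{remark}
For a fixed design and noise bound, $c$ depends only on a compact subset of $\SX$ containing the state. While the state remains in such a set, \eqref{eq:margin} therefore limits the decay of $h$ to an exponential rate. In particular, $h$ cannot tend to zero there along a bounded sequence of times, even if $x(t)$ has no limit as $t\uparrow T$.
\end{remark}

\begin{remark}
The input enters the proof only through \eqref{eq:cbf}. Other costs, actuator limits, and discontinuous feedback are thus covered, provided that the applied input meets that constraint.
\end{remark}

We now turn to boundedness. The remaining assumptions of \cite{kamaldar}, none of which has been used so far, are as follows.

\begin{enumerate}[label=(A\arabic*),start=2]
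\item\label{A2} $\SC\ne\emptyset$, and $L_Gh\ne0$ on $\SC$.
\item\label{A3} $R$ is continuous, and $\underline rI_m\preceq R\preceq\overline rI_m$ on $\SC$ for some $\underline r,\overline r>0$.
\item\label{A4} $h(0)>0$, and, at each $x\in\SC$, some input satisfies \eqref{eq:cbf} with $\hat\theta=\theta_*$.
\item\label{A5} $V$ is positive definite and radially unbounded (taken to mean that its sublevel sets are compact), and $\inf_u(L_fV+\phi\theta_*+L_GV\,u)\le-\lambda V$ on $\SX$.
\item\label{A6} For some $\varepsilon>0$ and some compact set $\SSS\subset\SX$ with $0\in\SSS$, the inequality $\lambda V-\delta_*\ge\varepsilon$ holds on $(\SX\setminus\SSS)\times\Theta$.
\end{enumerate}

The composite energy of \cite{kamaldar} is $\Vc\triangleq W+\kappa V$. For $\bar w=0$, the next result is \cite[Theorem~4]{kamaldar} with the added hypothesis $\SSS\cap\bd\SC=\emptyset$. Its proof follows the sublevel-set argument of that paper, but bounds the input by comparison with an explicit feasible point.

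\begin{theorem}
\label{thm:bounded}
Assume \ref{A1}--\ref{A6} with $\SSS\cap\bd\SC=\emptyset$. Let $\alpha(r)\le c_\alpha r$ for $r\ge0$, and assume that $\eta\triangleq\kappa\varepsilon-c_\alpha-\gamma\bar w^2/4>0$. Then $s_0\triangleq\max_{(\SSS\cap\SC)\times\Theta}\Vc$ is finite, and every trajectory with $u=u_*$ satisfies
\begin{equation}
\Vc(t)\le\max\{s_0,\ \Vc(0)-\eta t\},\qquad 0\le t<T.
\label{eq:uub}
\end{equation}
Moreover, $x$, $\hat\theta$, $u_*$, and $\delta_*$ are bounded on each set $\Omega_s\triangleq\{(x,\hat\theta)\in\Int\SC\times\Theta\colon\Vc\le s\}$. Hence these signals are bounded, and for $t\ge(\Vc(0)-s_0)/\eta$ they obey a bound independent of the initial condition.
\end{theorem}

\begin{proof}
The set $\SSS\cap\SC$ is compact, contains $0$, and lies in $\Int\SC$, so $s_0$ is finite. By Theorem~\ref{thm:safety}, \eqref{eq:key} holds almost everywhere on $[0,T)$. Constraint \eqref{eq:clf} reads $\dot V\le-\lambda V+\delta_*-\phi\tilde\theta$. Adding $\kappa$ times this inequality to \eqref{eq:key} and using $a^\T(w-a)\le\|w\|^2/4$ yields
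\[
\dot V_{\mathrm c}\le c_\alpha+\gamma\bar w^2/4-\kappa(\lambda V-\delta_*).
\]
If $\Vc>s_0$, then $x\notin\SSS$, and \ref{A6} gives $\dot V_{\mathrm c}\le-\eta$. Thus $\Vc$ decreases at rate at least $\eta$ while it exceeds $s_0$, and it cannot cross $s_0$ from below. This proves \eqref{eq:uub}.

The set $\Omega_s$ is a closed subset of the compact set $\{V\le s/\kappa,\ h\ge\exp(-s)\}\times\Theta$, so it is compact. By \ref{A2}, the pair
\[
\bar u\triangleq-\frac{L_fh+\psi\hat\theta+\alpha(h)}{\|L_Gh\|^2}\,(L_Gh)^\T,\qquad
\bar\delta\triangleq\big|L_fV+\phi\hat\theta+L_GV\,\bar u+\lambda V\big|
\]
is continuous on $\SC\times\Theta$ and satisfies \eqref{eq:cbf} and \eqref{eq:clf}. Optimality and \ref{A3} give
\[
\tfrac12\underline r\|u_*\|^2+\rho\delta_*^2\le\tfrac12\overline r\|\bar u\|^2+\rho\bar\delta^2,
\]
and the right-hand side is bounded on $\Omega_s$.
\end{proof}

\begin{remark}
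\label{rem:gap}
The proof of \cite[Theorem~4]{kamaldar} treats the maximum of $\Vc$ over $\SSS\times\Theta$ as a finite number. Since $\Vc$ diverges at $\bd\SC$, that step implicitly requires $\SSS\cap\bd\SC=\emptyset$, which does not follow from \ref{A6}.
\end{remark}

\section{Comparison with the Original Proof}
\label{sec:comparison}

The cancellation of $\psi\tilde\theta$ in \eqref{eq:key} is built into the update law of \cite{kamaldar}, and the argument at the first boundary time also appears there. The logarithmic barrier, and the principle that a barrier may grow as long as it stays finite, appear in \cite{ames}. Combining a barrier with a quadratic parameter error is the method of \cite{taylor,tee,arabi}, and the two properties of the projection are classical \cite{ioannou}. Our simplification is to analyze the unchanged algorithm with $W$ in place of $\Vc$.

Indeed, adding $\kappa V$ to $W$ replaces the term $\kappa\phi\tilde\theta$ in \eqref{eq:key} by $\kappa(\delta_*-\lambda V)$. The first term is an explicit continuous function, whereas the second contains the solution of an optimization problem. The exchange is useful in Theorem~\ref{thm:bounded}, which needs a negative derivative. Safety needs only a finite upper bound, and the first term already has one. Table~\ref{tab:comparison} lists the steps that are saved.

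\begin{table}[ht]
\centering
\caption{Ingredients of the two safety proofs.}
\label{tab:comparison}
\smallskip
\begin{tabular}{lcc}
\toprule
Ingredient & \cite[Theorems 3 and 5]{kamaldar} & Theorem~\ref{thm:safety}\\
\midrule
Cancellation of $\psi\tilde\theta$ & used & used\\
Properties of the projection & cited & proved directly\\
Derivative of $V$ and constraint \eqref{eq:clf} & used & not needed\\
Strict feasibility and constraint qualification & used & not needed\\
QP sensitivity theorem \cite{morris} & used & not needed\\
A bound on $\delta_*$ & used & not needed\\
Assumptions \ref{A2}--\ref{A5} & assumed & not needed\\
Second argument for noise & used & not needed\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Avoiding the QP also avoids two technical points. The Lipschitz property in \cite[Theorem~2]{kamaldar} is stated on $\Int\SC$, but it is applied along a path that ends on $\bd\SC$. In addition, the QP data contain $\nabla h$ and $\nabla V$, which need not be locally Lipschitz when $h$ and $V$ are only $C^1$. See \cite{mestres1} for the regularity of optimization-based controllers in general.
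\end{remark}

\section{Analytical Example}
\label{sec:example}

This section shows that the hypothesis $\SSS\cap\bd\SC=\emptyset$ cannot be deleted from Theorem~\ref{thm:bounded}. It plays no part in the safety proof. Unbounded trajectories are known to occur under nonadaptive safety filters \cite{mestres2}. The example below has one even though \ref{A1}--\ref{A6} and the gain condition all hold. It is built on a modified Lotka--Volterra oscillator, along which the optimal input vanishes and the projection holds the estimate at a wrong value.

\begin{example}
\label{ex:main}
\emph{A safe but unbounded trajectory.}
Let $\SX=\R^3$, $m=3$, and $p=1$. Write
\[
y\triangleq x_1,\qquad h\triangleq1+x_2,\qquad q\triangleq h(1+y^2),\qquad P\triangleq(1-q)y^2,
\]
and define
\[
f\triangleq\begin{bmatrix}
y(1-2q)\\[3pt]
h\Big((1-q)(y^2+2q-3)-\dfrac{2y^2(1-2q)}{1+y^2}\Big)\\[7pt]
0
\end{bmatrix},\qquad
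F\triangleq-\begin{bmatrix}2y(1-q)\\ h(1+P)\\ 3\end{bmatrix}.
\]
Let $G\triangleq gI_3$, where $g\triangleq1+\|x+f\|^2+\|F\|^2$. The remaining data are
\begin{gather*}
V=\tfrac12\|x\|^2,\qquad \alpha(r)=\max\{r,6r\},\qquad R=I_3,\qquad \rho=\tfrac12,\\
\lambda=\Gamma=\theta_{\max}=1,\qquad \kappa=\gamma=\tfrac1{30},\qquad \theta_*=0,\qquad \bar w=0.
\end{gather*}
\end{example}

\begin{proposition}
\label{prop:example}
Example~\ref{ex:main} satisfies \ref{A1}--\ref{A6} and $\kappa>c_\alpha/\varepsilon$, with $c_\alpha=6$ and $\varepsilon=200$. With $u=u_*$, it has an unbounded trajectory on $[0,\infty)$ starting from $x(0)=[1\ \ {-\tfrac34}\ \ 1]^\T$ and $\hat\theta(0)=1$.
\end{proposition}

\begin{proof}
First, we check the assumptions. Conditions \ref{A1}--\ref{A3} are immediate, and $h=1$ at the origin. For all $x\in\R^3$ and $|\hat\theta|\le1$, the input $\bar u\triangleq-(x+f+F\hat\theta)/g$ satisfies $\|\bar u\|\le1$ and $f+F\hat\theta+G\bar u=-x$. The left-hand sides of \eqref{eq:cbf} and \eqref{eq:clf} are then $1-h\ge-\alpha(h)$ and $-2V\le-V$, so $(\bar u,0)$ is feasible. Taking $\hat\theta=0$ verifies \ref{A4} and \ref{A5}. Comparing costs gives $\delta_*\le1$, so \ref{A6} holds with $\SSS=\{V\le201\}$ and $\varepsilon=200$. Also, $\kappa\varepsilon=20/3>6$.

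Next, we construct the trajectory. Let $(y,q)$ solve
\begin{equation}
\dot y=y(1-2q),\qquad \dot q=q(1-q)(y^2+2q-3),\qquad y(0)=1,\quad q(0)=\tfrac12.
\label{eq:planar}
\end{equation}
The lines $y=0$, $q=0$, and $q=1$ are invariant, so $y>0$ and $0<q<1$. Since $|\dot y|\le y$, the solution exists for all $t\ge0$. Set $x\triangleq[\,y\ \ q/(1+y^2)-1\ \ 1\,]^\T$. Then $0<h<1$, $P\ge0$, and differentiation gives $\dot x=f(x)$, which is \eqref{eq:plant} with $u=0$.

We claim that $u=0$ is optimal along this curve when $\hat\theta=1$. Indeed,
\[
f+F=-\begin{bmatrix}y&hb&3\end{bmatrix}^\T,\qquad
b\triangleq1+(1-q)(3-2q)+\frac{2y^2(1-2q)}{1+y^2}\le6.
\]
Hence $\nabla h^\T(f+F)\ge-6h=-\alpha(h)$, and
\[
\nabla V^\T(f+F)=-y^2+h(1-h)b-3\le-y^2-\tfrac32\le-V,
\]
where the last step uses $V\le y^2/2+1$. Thus $(0,0)$ is feasible, and $(u_*,\delta_*)=(0,0)$.

The constant estimate $\hat\theta=1$ also solves \eqref{eq:update}. To see this, note that $e=-F$ and $h(1+P)\le q<1$, so
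\begin{gather*}
\phi=-2P+h(1-h)(1+P)-3\ge-3(1+P),\\
-\frac{\psi}{h(1+h)}=\frac{1+P}{1+h}\ge\frac{1+P}2,\qquad
\|F\|^2\le4P+10\le10(1+P).
\end{gather*}
Therefore $\nu\ge(1+P)(\tfrac12-3\kappa-10\gamma)>0$. By \eqref{eq:mu}, $\mu=\nu$, and the right-hand side of \eqref{eq:update} vanishes. Hence $(x,1)$ is a closed-loop trajectory.

Finally, suppose that $y$ is bounded. A bounded solution of a smooth autonomous system approaches its positive limit set, which is nonempty, compact, and invariant in both time directions \cite[Lemma~4.1]{khalil}. Let $L\subset[0,\infty)\times[0,1]$ be this set for \eqref{eq:planar}. Along every solution of the differential equations in \eqref{eq:planar}, the function $Q(y,q)\triangleq y^2\exp(-y^2/2)\,q(1-q)$ satisfies
\[
\dot Q=(1-2q)\big[(2-y^2)+(y^2+2q-3)\big]Q=-(1-2q)^2Q.
\]
Thus $Q$ is constant on $L$, with a value $Q_\infty$ such that $0\le Q_\infty\le Q(1,\tfrac12)<Q(\sqrt2,\tfrac12)$. If $Q_\infty>0$, invariance forces $q=\tfrac12$ and $\dot q=0$ on $L$. Then $y=\sqrt2$ on $L$, contrary to the bound on $Q_\infty$. Hence $Q=0$ on $L$.

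A point of $L$ with $y>0$ would therefore have $q\in\{0,1\}$. On these lines $\dot y=\pm y$, so its complete orbit would be unbounded, which is impossible in $L$. It follows that $y(t)\to0$. For large $t$, we then have
\[
\frac{\mathrm d}{\mathrm dt}\ln\frac q{1-q}=y^2+2q-3\le-\tfrac12,
\]
so $q(t)\to0$. Thus $\dot y\ge y/2>0$ for large $t$, contradicting $y(t)\to0$. Therefore $y=x_1$ is unbounded.
\end{proof}

\section{Conclusion and Future Work}
\label{sec:conclusion}

Under \ref{A1}, both safety theorems for the CaCBF algorithm follow from the single inequality \eqref{eq:key}. They hold for trajectories starting in $\Int\SC\times\Theta$ and for every input satisfying the estimated barrier constraint. The same inequality gives ultimate boundedness under \ref{A1}--\ref{A6} and the gain condition when $\SSS$ avoids the safety boundary, and Example~\ref{ex:main} shows that boundedness can fail otherwise. A natural next step is to find conditions, for example on the size of $\psi$ near $\bd\SC$, that ensure boundedness when $\SSS$ meets the boundary.

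\end{document}
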